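\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CI}{\mathcal{C}(I)}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}

\title{The exact error in the Gaussian approximation of Lipschitz empirical processes, with an application to heat diffusion distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

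\begin{document}
\maketitle

\begin{abstract}
Lasalle proved that a bounded empirical process with Lipschitz paths on an interval can be coupled with its Gaussian limit within $CN^{-1/7}(\log N)^{9/14}$ in uniform norm, outside an event of probability $N^{-\lambda}$. We determine the smallest possible error in this statement, constant included. For every distribution $P$ and every $\lambda>1$, it equals $(\frac{2\lambda-1}{6}\tau(P)+o(1))N^{-1/2}\log N$, where $\tau(P)$ is an explicit ratio of third to second moments. Its supremum over $P$ equals $(\frac{\lambda}{2}R+o(1))N^{-1/2}\log N$, where $R$ is the uniform diameter of the set of paths. Neither formula involves the Lipschitz constant. Both come from a theorem that covers all moderate deviation levels and all H\"older exponents above $1/2$, and that fails at the exponent $1/2$. For the heat persistence distance between graphs, the leading constant is at most $\lambda/4$, whatever the graph size, the weights and the time horizon.
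\end{abstract}

\section{Introduction}

Complex observations are often summarized by curves, and inference is then carried out on the mean curve. Lasalle \cite{Las} follows this approach for pairs of graphs, which he compares through heat diffusion at all times of an interval. The resulting curves are bounded and Lipschitz. His central result \cite[Theorem 2]{Las} says that every empirical process with these two properties is Donsker, and that for a sample of size $N$ it can be coupled with its Gaussian limit within $CN^{-1/7}(\log N)^{9/14}$, outside an event of probability $N^{-\lambda}$.

This rate is inherited from the theorem of Berthet and Mason \cite{BM} on classes with polynomial covering numbers. For the same covering exponent, the recent higher-order Yurinskii coupling of Cattaneo, Masini and Underwood \cite{CMU} gives $N^{-1/8}$ in general and $N^{-2/11}$ when third moments vanish, up to logarithms. The benchmark is the rate $N^{-1/2}\log N$ of Koml\'os, Major and Tusn\'ady \cite{KMT} for the empirical distribution function. Its extensions to classes of functions \cite{Kol,Rio94,CY} use regularity with respect to the observation, whereas here the regularity is with respect to the index.

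A second line of work concerns Wasserstein distances. After \cite{Zhai,EMZ,Bon20}, Fang, Su, Wang and Wang \cite{FSWW} obtained the optimal quadratic bound for bounded vectors with arbitrary covariance, and Ruan \cite{Ruan} controlled all eigen-coordinates with one coupling, also in Hilbert space. These results bound moments of a fixed order in Hilbertian norms. Leading terms involving third moments are known for Wasserstein distances on the line \cite{Rio11} and in $\R^d$ \cite{Bon24}. We know of no earlier determination of the optimal constant for a coupling of processes in uniform norm.

\subsection{Our contributions}

We compute the least error that a coupling can achieve in Lasalle's theorem. For $\lambda>1$ it is
\[
\Big(\frac{2\lambda-1}{6}\,\tau(P)+o(1)\Big)\frac{\log N}{\sqrt N}\quad\text{for each }P,
\qquad
\Big(\frac{\lambda}{2}\,R+o(1)\Big)\frac{\log N}{\sqrt N}\quad\text{in the worst case over }P,
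\]
with $\tau(P)$ and $R$ as in Definition~\ref{def:tau}. We also weaken the Lipschitz assumption to H\"older continuity of any order above $1/2$.

The upper bounds rest on three steps. We first prove a non-asymptotic bound of the right order, with an unspecified constant. We then cut the set of paths into finitely many small cells and use this bound only inside the cells, so that the unspecified constant is multiplied by the size of a cell. What remains is a multinomial vector, for which the usual quantile coupling need not be optimal. We correct it by moving the Gaussian vector along spheres, in a way adapted to the uniform norm, and by switching to a maximal coupling in the far tail. The first correction produces $\tau(P)$. The second explains why $\lambda-1/2$ appears in place of $\lambda$.

Several ingredients are borrowed. Transport along the heat flow, controlled by a conditional expectation, comes from \cite{OV,LNP,Bon20}; the vector \eqref{eq:residual} is, up to the choice of the noise, the one studied in \cite{Ruan}. Averaging over cells and coupling binomial variables by quantiles belong to the Hungarian method \cite{KMT,Kol,Rio94}. Polynomial perturbations of a Gaussian vector were used for couplings by Davie \cite{Dav}, and antisymmetric potentials are a standard source of measure-preserving drifts \cite{MCF}. We also use theorems of Marcus, Spielman and Srivastava \cite{MSS} and of Zubkov and Serov \cite{ZS}, which are recalled where they are needed.

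\subsection{Organisation}
Section~\ref{sec:heat} recalls the two heat distances. Section~\ref{sec:gen} states the general results, and Section~\ref{sec:back} specializes them to graphs. The proofs are in the appendices.

\section{Heat distance processes}\label{sec:heat}

We use the definitions of \cite[Section 2]{Las}. Let $\mathcal G_n$ be the set of undirected graphs on $n$ vertices, without self-loops, with weights in $\{0\}\cup[w_{\min},w_{\max}]$, and let $\mathcal G^n=\bigcup_{i\le n}\mathcal G_i$. If $G,G'\in\mathcal G_n$ have Laplacians $L,L'$, their heat kernel distance (HKD) is
\[
D_t(G,G')=\|e^{-tL}-e^{-tL'}\|_F .
\]
The diagonal of $e^{-tL}$ is a function on the vertices, which defines four extended persistence diagrams. For $G,G'\in\mathcal G^n$, the heat persistence distance (HPD) $H_t(G,G')$ is the largest of the four bottleneck distances between corresponding diagrams. Both distances are considered for $t\in[0,T]$.

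\section{General continuous empirical processes}\label{sec:gen}

\subsection{Background and definitions}

Let $\F=\{f_t,\ t\in I\}$ be a family of measurable real functions on a measurable space $\bbX$. The index set is a compact interval, which we rescale to $I=[0,1]$. We write $f(x)$ for the path $t\mapsto f_t(x)$ and make two assumptions.
\begin{itemize}
\item[\textbf{(H)}] There are $\alpha\in(1/2,1]$ and $k>0$ with $|f_t(x)-f_s(x)|\le k|t-s|^\alpha$ for all $x,s,t$.
\item[\textbf{(B)}] There is $M>0$ with $|f_t(x)|\le M$ for all $x,t$.
\end{itemize}
The setting of \cite{Las} is $\alpha=1$. For an i.i.d.\ sample $X_1,\dots,X_N$ with law $P$, put $G_Nf=N^{-1/2}\sum_{i\le N}(f(X_i)-Pf)$. Let $\bbG$ be the centered Gaussian process with the covariance of $f(X_1)$.

\begin{definition}[Optimal coupling error]
For $\ell>0$, $\rho_N(P,\ell)$ is the infimum of the $r\geq0$ for which the sample and $\bbG$ can be built on one probability space with
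\[
\Pb\big(\|G_Nf-\bbG\|_\infty>r\big)\le e^{-\ell}.
\]
\end{definition}

It suffices to couple $G_Nf$ with $\bbG$ in $\CI$, since $\bbG$ can then be drawn from its conditional law given $G_Nf$. In the terminology of \cite{Las}, a Gaussian approximation with rate $r_N$ amounts to $\rho_N(P,\lambda\log N)\le C(\lambda) r_N$ for every $\lambda>1$.

\begin{definition}[Skewness and diameter]\label{def:tau}
For a bounded centered random element $\xi$ of $\CI$, set
\[
\tau(\xi)=\sup_{\|\mu\|\le1}\frac{|\E[\mu(\xi)^3]|}{\E[\mu(\xi)^2]},\qquad \mu(\xi)=\int_I\xi_t\,d\mu(t),
\]
where $\mu$ ranges over signed measures of total variation at most one and $0/0=0$. We put
\[
\tau(P)=\tau(f(X_1)-Pf),\qquad R=\sup_{x,x'\in\bbX}\|f(x)-f(x')\|_\infty .
\]
\end{definition}

Clearly $\tau(P)\le R\le2M$. By polarization, $\tau(P)=0$ exactly when all mixed third central moments of the process vanish. The one-dimensional marginals do not determine $\tau(P)$. For instance, interpolate linearly the three values $\eps_1,\eps_2,\eps_1\eps_2$, where $\eps_1,\eps_2$ are independent symmetric signs. Every marginal is symmetric, but $\tau=2/3$.

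\subsection{The optimal Gaussian approximation}

\begin{theorem}\label{thm:main}
Assume \textbf{(H)} and \textbf{(B)}, and let $\ell_N\to\infty$ with $\ell_N=o(N)$.
\begin{enumerate}
\item For every probability measure $P$ on $\bbX$,
\[
\sqrt N\,\rho_N(P,\ell_N)=\frac{\tau(P)}3\Big(\ell_N-\frac12\log N\Big)_++o(\ell_N).
\]
\item With the supremum taken over all probability measures on $\bbX$,
\[
\sqrt N\,\sup_P\rho_N(P,\ell_N)=\frac R2\,\ell_N+o(\ell_N).
\]
\end{enumerate}
\end{theorem}

The choice $\ell_N=\lambda\log N$ gives the formulas of the introduction. In particular, no rate $o(N^{-1/2}\log N)$ is possible as soon as one third central moment is non-zero. The two constants differ because the least favourable distribution depends on $N$: it has an atom that is observed about $\ell_N/2$ times.

The theorem is proved in Appendix~\ref{app:main}. The proof uses the following non-asymptotic bound, established in Appendix~\ref{app:coarse}. It contains the Donsker property, and shows that the rate $N^{-1/2}\log N$ holds for all $N\ge2$.

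\begin{proposition}\label{prop:coarse}
Assume \textbf{(H)} and \textbf{(B)}. There is $c>0$, depending only on $\alpha$, such that for all $P$ and $N$ the process $\bbG$ has a continuous version that can be coupled with the sample so that
\[
\E\exp\Big(\frac{c\sqrt N\,\|G_Nf-\bbG\|_\infty}{M+k}\Big)\le2,
\qquad
\E\exp\Big(\frac{c\,\|\bbG\|_\infty^2}{(M+k)^2}\Big)\le2 .
\]
\end{proposition}

\subsection{Sharpness of the assumptions and of the remainder}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item For each $\alpha\in(0,1/2]$ there are a bounded, uniformly $\alpha$-H\"older family, a law $P$ with $\tau(P)=0$, and $c>0$ such that, for $N$ large and all $\ell\ge1$,
\[
\sqrt N\rho_N(P,\ell)\ge c\sqrt{\log N}\ \ \text{if }\alpha=\tfrac12,
\qquad
\sqrt N\rho_N(P,\ell)\ge cN^{1/2-\alpha}\ \ \text{if }\alpha<\tfrac12 .
\]
\item For each $\lambda>0$ and each positive sequence $\eta_N\to0$ there are a bounded $1$-Lipschitz family and a law $P$ with $\tau(P)=0$ such that
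\[
\limsup_{N\to\infty}\frac{\sqrt N\rho_N(P,\lambda\log N)}{\eta_N\log N}=\infty .
\]
\end{enumerate}
\end{proposition}

Thus both parts of Theorem~\ref{thm:main} fail for $\alpha\le1/2$, for example with $\ell_N=(\log N)^{1/4}$. Moreover, no rate for the remainder in its first part is valid for all Lipschitz processes. The examples are built in Appendix~\ref{app:sharp}.

\section{Back to the heat distances}\label{sec:back}

\begin{corollary}\label{cor:heat}
Fix $n$, $w_{\min}$, $w_{\max}$, $T$ and $\lambda>1$. Theorem~\ref{thm:main} applies to the HKD family on $\mathcal G_n\times\mathcal G_n$ and to the HPD family on $\mathcal G^n\times\mathcal G^n$. For the HKD family,
\[
\lim_{N\to\infty}\frac{\sqrt N}{\log N}\,\sup_P\rho_N(P,\lambda\log N)=\frac\lambda2\sqrt{n-1}\,\big(1-e^{-nw_{\max}T}\big).
\]
For the HPD family this limit is at most $\lambda/4$, and the corresponding limit for a fixed $P$ is at most $(2\lambda-1)/12$.
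\end{corollary}

Lasalle observed that his rate does not depend on the graph size. For the HPD process, the same is now true of a bound on the leading constant. The parameters $n$, $w_{\max}$ and $T$ may still affect how fast the limit is approached. The proof is in Appendix~\ref{app:heat}.

\section{Conclusion}

At moderate deviation levels, the leading cost of replacing a bounded Lipschitz empirical process by its Gaussian limit depends only on second and third moments. In the worst case over the distribution, it depends only on the range of the paths. We have not determined what happens for the exponent $\alpha=1/2$ at the particular level $\ell_N=\lambda\log N$, nor the constant when $\ell_N$ is of order $N$.

\appendix
\section*{Appendix}

Throughout, $\eps_1,\eps_2,\dots$ are independent symmetric signs, $|\cdot|$ is the Euclidean norm, and $K+s$ stands for $K+s\,\mathrm{Id}$ when $K$ is a matrix. Couplings that share a marginal are combined by the gluing lemma.

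\section{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}

In this appendix $C$ denotes constants depending only on $\alpha$. Put
\[
\delta=\frac{2\alpha-1}8\in\Big(0,\frac18\Big],\qquad
\Ell_d=\Big\{v\in\R^d:\ \sum_{a\le d}a^{2\delta}v_a^2\le1\Big\}.
\]
We first treat sums of signed vectors of $\Ell_d$, with bounds that do not depend on $d$.

\subsection{Sums with random signs}

\begin{lemma}\label{lem:flow}
Let $v_1,\dots,v_m\in\R^d$, $S=\sum_j\eps_jv_j$ and $\Sigma=\sum_jv_jv_j^T$. Let $K$ be positive definite, with $\Sigma\preceq3K$ and $v_j^T(K+s)^{-1}v_j\le bs^{\delta-1}$ for all $j$ and $s>0$. Let $Y$ be the sum of $S$ and an independent $\Nor(0,K)$ vector. Then $Y$ can be coupled with $Z\sim\Nor(0,\Sigma+K)$ so that, for all unit vectors $\theta$ and all $p\ge2$,
\[
\|\langle\theta,Y-Z\rangle\|_{L^p}\le C\sqrt p\,(pb)^{1/(2-2\delta)} .
\]
\end{lemma}

\begin{proof}
Put $K_s=K+s$ and $\Theta_s=\Sigma+K_s$. Let $\Xi_s\sim\Nor(0,K_s)$ be independent of $S$, and let $\pi_s$ be the density of $S+\Xi_s$. Then $\partial_s\pi_s=\frac12\Delta\pi_s$ and
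\[
\nabla\log\pi_s(y)=-K_s^{-1}\E[\Xi_s\mid S+\Xi_s=y].
\]
This field is smooth, and it is Lipschitz in $y$ uniformly in $s\ge0$ because $S$ is bounded. By the continuity equation, the solution of $\dot Y_s=-\frac12\nabla\log\pi_s(Y_s)$, $Y_0=Y$, has density $\pi_s$ at time $s$. Set $Z_s=\Theta_0^{1/2}\Theta_s^{-1/2}Y_s$. Then $Z_0=Y$, the law of $Z_s$ tends to $\Nor(0,\Theta_0)$ as $s\to\infty$, and $\dot Z_s=-\frac12\Theta_0^{1/2}\Theta_s^{-3/2}V_s(Y_s)$, where
\begin{equation}\label{eq:residual}
V_s(y)=y+\Theta_s\nabla\log\pi_s(y)=\E[S-\Sigma K_s^{-1}\Xi_s\mid S+\Xi_s=y].
\end{equation}

Fix $s>0$. Let $q_j=v_j^TK_s^{-1}v_j$, $y_j=v_j^TK_s^{-1}\Xi_s\sim\Nor(0,q_j)$, and $\omega_j=\langle v_j,\Theta_s^{-3/2}\Theta_0^{1/2}\theta\rangle$. As $\Sigma\preceq\Theta_0$ and $\Theta_s=\Theta_0+s$,
\[
\sum_j\omega_j^2\le\theta^T\Theta_0^2\Theta_s^{-3}\theta\le1/s .
\]
We have $S-\Sigma K_s^{-1}\Xi_s=\sum_j(\eps_j-y_j)v_j$. By Bayes' formula, the conditional mean of $\eps_j$ given $S+\Xi_s$ and the other signs is $\tanh(y_j+q_j\eps_j)$. Jensen's inequality therefore gives
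\[
\|\langle\theta,\dot Z_s\rangle\|_{L^p}\le\Big\|\sum_j\omega_j\big(\tanh(y_j+q_j\eps_j)-y_j\big)\Big\|_{L^p}.
\]
Write $\tanh(y+q_j\eps)-y=\phi_j(y)+\eps\psi_j(y)$ for $\eps=\pm1$. Then $0\le\psi_j\le\min(1,q_j)$, the function $\phi_j$ is odd, and
\[
|\phi_j'(y)|=\tfrac12\tanh^2(y+q_j)+\tfrac12\tanh^2(y-q_j)\le\min(1,y^2+q_j^2).
\]
Let $q=bs^{\delta-1}\geq\max_jq_j$. Khintchine's inequality, applied given $\Xi_s$, bounds the $L^p$ norm of $\sum_j\omega_j\eps_j\psi_j(y_j)$ by $\sqrt{p/s}\,\min(1,q)$. The sum $F=\sum_j\omega_j\phi_j(y_j)$ is a centered function of the standard Gaussian vector $K_s^{-1/2}\Xi_s$. Since $\Sigma\preceq3K_s$, its gradient satisfies $|\nabla F|^2\le3\sum_j\omega_j^2\phi_j'(y_j)^2$. The Maurey--Pisier inequality $\|F-\E F\|_{L^p}\le C\sqrt p\,\||\nabla F|\|_{L^p}$ \cite{Pis} and Minkowski's inequality in $L^{p/2}$ give $\|F\|_{L^p}\le C\sqrt{p/s}\,\min(1,pq)$. Hence
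\[
\int_0^\infty\|\langle\theta,\dot Z_s\rangle\|_{L^p}\,ds
\le C\sqrt p\int_0^\infty\min(1,pbs^{\delta-1})\frac{ds}{\sqrt s}
\le C\sqrt p\,(pb)^{1/(2-2\delta)}.
\]
So $Z_s$ converges almost surely and in every $L^p$, and its limit is the required $Z$.
\end{proof}

To remove the Gaussian summand, we let one part of the sum smooth the other. The splitting uses \cite[Corollary 1.5]{MSS}: if $\sum_ju_ju_j^T=\mathrm{Id}$ and $|u_j|^2\le\eta$ for all $j$, the indices can be split into two classes, on each of which $\sum u_ju_j^T\preceq(2^{-1/2}+\sqrt\eta)^2\,\mathrm{Id}$. By adding short vectors, the same holds when $\sum_ju_ju_j^T\preceq\mathrm{Id}$.

\begin{lemma}\label{lem:signs}
If $v_1,\dots,v_m\in\Ell_d$, the signs can be coupled with $Z\sim\Nor(0,\sum_jv_jv_j^T)$ so that $\|\langle\theta,\sum_j\eps_jv_j-Z\rangle\|_{L^p}\le Cp$ for all unit vectors $\theta$ and all $p\ge2$.
\end{lemma}

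\begin{proof}
For a set $\J$ of indices, put $S_\J=\sum_{j\in\J}\eps_jv_j$ and $\Sigma_\J=\sum_{j\in\J}v_jv_j^T$, and let $Z_\J\sim\Nor(0,\Sigma_\J)$. Suppose that $\J$ has $\nu\ge1$ elements. With powers taken on the range of $\Sigma_\J$, the inequalities of Jensen and H\"older give
\[
\sum_{j\in\J}v_j^T\Sigma_\J^{-\delta}v_j=\operatorname{tr}\Sigma_\J^{1-\delta}
\le\sum_a(\Sigma_\J)_{aa}^{1-\delta}
\le\nu^{1-\delta}\Big(\sum_aa^{-2(1-\delta)}\Big)^{\delta}\le2\nu^{1-\delta}.
\]
So $v_j^T\Sigma_\J^{-\delta}v_j\le4\nu^{-\delta}$ for at least $\nu/2$ indices. Since $t+s\ge t^\delta s^{1-\delta}$, these indices satisfy
\begin{equation}\label{eq:lev}
v_j^T(\Sigma_\J+s)^{-1}v_j\le4\nu^{-\delta}s^{\delta-1}\qquad(s>0).
\end{equation}
Choose $s_0\le C\nu^{-\delta}$ at which the right side equals $1/50$, and apply the splitting theorem to the corresponding vectors $(\Sigma_\J+s_0)^{-1/2}v_j$. The larger class $\J'$ has at least $\nu/4$ elements, and $\Sigma_{\J'}\preceq\frac34(\Sigma_\J+s_0)$. Thus
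\[
K:=\Sigma_{\J\setminus\J'}+s_0\succeq\tfrac14(\Sigma_\J+s_0).
\]
With \eqref{eq:lev}, this shows that Lemma~\ref{lem:flow} applies to $(v_j)_{j\in\J'}$ and $K$, with $b=16\nu^{-\delta}$.

Remove a $\Nor(0,s_0\mathrm{Id})$ summand from each side of the resulting coupling, at a cost of at most $2\sqrt{ps_0}$. We obtain a coupling of $Z_\J$ with the independent sum $S_{\J'}+Z_{\J\setminus\J'}$. For $p\le\nu$, its $L^p$ error in any direction is at most $Cp(p/\nu)^{\delta/2}$. For $p>\nu$ the error is at most $2\sqrt{p\nu}=2p(\nu/p)^{1/2}$, as it is for any coupling.

Start with $\J=\{1,\dots,m\}$, replace $\J$ by $\J\setminus\J'$, and repeat until $\J$ is empty. At each step, the signed vectors already introduced are added to both sides, independently. Gluing these couplings joins $Z$ to $\sum_j\eps_jv_j$. Each value of $\nu$ is at most $3/4$ of the previous one, so the errors add up to at most $Cp$.
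\end{proof}

\subsection{Changing the covariance}

\begin{lemma}\label{lem:cov}
Let $v_1,\dots,v_N$ be i.i.d., with finitely many values in the unit ball of $\R^d$. Put $\hat\Sigma=\sum_iv_iv_i^T$ and $\Sigma=\E\hat\Sigma$. There are vectors $\hat Z$ and $Z$, whose conditional laws given $(v_i)$ are $\Nor(0,\hat\Sigma)$ and $\Nor(0,\Sigma)$, such that $\|\hat Z_a-Z_a\|_{L^p}\le Ca^\delta p$ for all $a\le d$ and $p\ge2$.
\end{lemma}

\begin{proof}
For an integer $r\ge1$, let $\Theta=\Sigma+r$, and let $B$ be the symmetric solution of $B\Theta+\Theta B=\hat\Sigma-\Sigma$. Then
\[
(\mathrm{Id}+B)\Theta(\mathrm{Id}+B)=\hat\Sigma+r+B\Theta B .
\]
Given $(v_i)$, we can therefore arrange that
\[
(\mathrm{Id}+B)(Z+\sqrt r\,g)=\hat Z+\sqrt r\,g'+B\Theta^{1/2}g'',
\]
where $g,g',g''$ are standard Gaussian vectors and the vectors on any one side are independent. The conditional $L^p$ norm of $\hat Z_a-Z_a$ is then at most $2\sqrt p\,(\sqrt r+|\Theta^{1/2}Be_a|)$, where $(e_a)$ is the canonical basis. We use this coupling with $r=r^*$, the least $r$ such that $|\Theta^{1/2}Be_a|\le a^\delta\sqrt r$ for all $a$. It suffices to prove that $\Pb(r^*>r)\le Ce^{-r/4}$.

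Fix $r$ and $a$. By linearity, $\Theta^{1/2}Be_a=\sum_i(w(v_i)-\E w(v_i))$, where $w(v)$ is obtained by putting $vv^T$ in place of $\hat\Sigma-\Sigma$. If $u$ is a unit eigenvector of $\Theta$ with eigenvalue $s$, then
\[
\langle u,w(v)\rangle=\langle u,v\rangle F_v(s),\qquad F_v(s):=\sqrt s\,\langle v,(\Theta+s)^{-1}e_a\rangle .
\]
Hence $|w(v)|\le\sup_{s>0}|F_v(s)|\le1/(2\sqrt r)$. Next,
\[
\sum_i\int_0^\infty\E F_{v_i}(s)^2\,\frac{ds}s=\int_0^\infty e_a^T\Sigma(\Theta+s)^{-2}e_a\,ds=e_a^T\Sigma\Theta^{-1}e_a\le1 .
\]
Since $2\sqrt s\,F_v'(s)=\langle v,(\Theta-s)(\Theta+s)^{-2}e_a\rangle$, we get in the same way $\sum_i\int_0^\infty s\,\E F_{v_i}'(s)^2ds\le1/4$. From $\sup F_v^2\le2\int|F_vF_v'|$ and the Cauchy--Schwarz inequality, $\sum_i\E|w(v_i)|^2\le1$.

Bernstein's inequality in Hilbert space \cite{Pin} states that a sum of independent centered vectors, bounded by $b$ and with total second moment at most one, has norm above $t$ with probability at most $2\exp(-t^2/(2+2bt/3))$. Taking $b=r^{-1/2}$ and $t=a^\delta\sqrt r$ gives
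\[
\Pb(r^*>r)\le2\sum_{a\ge1}e^{-3a^\delta r/8}\le Ce^{-r/4}.\qedhere
\]
\end{proof}

\subsection{End of the proof}

Let $\xi$ be centered, with finitely many values in $\frac12\Ell_d$ and covariance $\Gamma$. Let $S_N$ be a sum of $N$ independent copies of $\xi$. Denote by $\Delta_N$ the infimum, over couplings of $S_N$ with $Z\sim\Nor(0,N\Gamma)$, of
\[
\sup_{a\le d,\ p\ge2}\ \frac{\|(S_N-Z)_a\|_{L^p}}{a^{\delta}p}.
\]
Take $2N$ independent copies $\xi_i,\xi_i'$, with sum $S_{2N}$, and put $v_i=\xi_i-\xi_i'\in\Ell_d$. For independent signs, $\frac12(S_{2N}+\sum_i\eps_iv_i)$ has the law of $S_N$.

Given the $2N$ copies, glue the couplings of Lemmas~\ref{lem:signs} and~\ref{lem:cov}. This yields uniform signs and a vector $Z$, with conditional law $\Nor(0,2N\Gamma)$, such that $\|(\sum_i\eps_iv_i-Z)_a\|_{L^p}\le Ca^\delta p$. Conditionally independently, draw $Z'\sim\Nor(0,2N\Gamma)$ from any coupling with $S_{2N}$. Then $Z$ and $Z'$ are independent, so $\frac12(Z+Z')\sim\Nor(0,N\Gamma)$. It follows that
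\[
\Delta_N\le\tfrac12\Delta_{2N}+C .
\]
Hoeffding's inequality gives $\Delta_N\le C\sqrt N$. Iterating the display therefore gives $\Delta_N\le C$.

The same bound holds for a centered sequence $\xi$ with $\sum_{a\ge1}a^{2\delta}\xi_a^2\le1/4$. Indeed, apply it to the conditional expectation of the first $d$ coordinates given a finite partition of $\frac12\Ell_d$ of mesh $1/d$. The couplings are tight in $\R^{\mathbb N}\times\R^{\mathbb N}$. Any limit point as $d\to\infty$ has the right marginals, and satisfies the moment bounds by Fatou's lemma.

Finally, expand $f(X_1)-Pf=\sum_ac_a\Lambda_a$ in the Faber--Schauder basis. Here $\Lambda_1=1-t$, $\Lambda_2=t$, and the $\Lambda_a$ with $2^j+2\le a\le2^{j+1}+1$ are the tents of height one on the dyadic intervals of length $2^{-j}$. The assumptions give $|c_a|\le4(M+k)a^{-\alpha}$. As $6\delta-2\alpha=-1-2\delta$, the sequence $\xi_a=a^{2\delta}c_a/(C(M+k))$ satisfies $\sum_aa^{2\delta}\xi_a^2\le1/4$ for a suitable $C$. Tents of one generation do not overlap. So if random variables $u_a$ satisfy $\|u_a\|_{L^p}\le ba^\delta$ for some $p\ge2/\delta$, then
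\[
\Big\|\,\big\|\textstyle\sum_aa^{-2\delta}u_a\Lambda_a\big\|_\infty\Big\|_{L^p}\le b\Big(2+\sum_{j\ge0}2^{j/p-j\delta}\Big)\le Cb,
\]
and the series converges uniformly almost surely. With $u=Z/\sqrt N$ and $b=\sqrt p$, this defines, after multiplication by $C(M+k)$, a continuous Gaussian process with sub-Gaussian norm. Its covariance is that of $f(X_1)$ at dyadic points, hence everywhere. With $u=S_N-Z$ and $b=Cp$, it bounds the $L^p$ norm of $\sqrt N\|G_Nf-\bbG\|_\infty$ by $C(M+k)p$. Expanding the exponentials proves Proposition~\ref{prop:coarse}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We write $\ell=\ell_N$ and $\ell'=(\ell-\frac12\log N)_+$. A sequence of events is called \emph{negligible} if its probability is $o(e^{-\ell})$. All terms $O(\cdot)$ and $o(\cdot)$ are bounded by deterministic sequences, and $N$ may run along a subsequence. We denote by $\Phi$ the standard normal distribution function. For a standard Gaussian vector $g$ of fixed dimension and $\eta>0$, the event $\{|g|^2>(2+\eta)\ell\}$ is negligible.

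\subsection{Binomial quantiles}

\begin{lemma}\label{lem:bin}
Let $m\ge1$, $q\in(0,1)$, $\sigma^2=q(1-q)$ and $g\sim\Nor(0,1)$. Let $V$ be the quantile of order $\Phi(g)$ of the binomial law with parameters $m,q$. Then
\[
|V-mq-\sqrt m\,\sigma g|\le1+g^2/4 .
\]
If $q$ stays in a compact subset of $(0,1)$ and $|g|/\sqrt m$ is small enough, then
\[
V-mq-\sqrt m\,\sigma g=\tfrac{1-2q}6\,g^2+O(1+|g|^3/\sqrt m).
\]
\end{lemma}

\begin{proof}
Put $h_q(a)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$ and $\psi(a)=\operatorname{sign}(a-q)\sqrt{2h_q(a)}$. Zubkov and Serov \cite{ZS} proved that, for $1\le i\le m-1$,
\[
\Pb(V\le i-1)\le\Phi\big(\sqrt m\,\psi(i/m)\big)\le\Pb(V\le i).
\]
Extend $\psi^{-1}$ to $\R$ by the values $0$ and $1$. Then $|V-m\psi^{-1}(g/\sqrt m)|\le1$. The expansion $h_q(q+u)=\frac{u^2}{2\sigma^2}-\frac{(1-2q)u^3}{6\sigma^4}+O(u^4)$ gives $\psi^{-1}(z)=q+\sigma z+\frac{1-2q}6z^2+O(|z|^3)$, which proves the second claim.

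For the first, we show that $u=\psi^{-1}(z)-q$ satisfies $|u-\sigma z|\le z^2/4$. By symmetry, let $z\ge0$. We have $|1/h_q''(q+u)-\sigma^2|\le u$. The functions $2(\sqrt{\sigma^2\pm u}-\sigma)^2$ vanish at $0$ together with their first derivatives, and their second derivatives are $\sigma(\sigma^2\pm u)^{-3/2}$. Integrating twice,
\[
\psi(q+u)\ge2(\sqrt{\sigma^2+u}-\sigma),\qquad
\psi(q+u)\le2(\sigma-\sqrt{\sigma^2-u})\quad\text{if }u<\sigma^2 .
\]
Since $z\ge\psi(q+u)$, the first inequality gives $u\le\sigma z+z^2/4$. If $u<\sigma^2$, then $z=\psi(q+u)$, and the second gives $u\ge\sigma z-z^2/4$. If $u\ge\sigma^2$, this last bound is immediate.
\end{proof}

\subsection{Correcting a quadratic error}

The next lemma shows that only the radial part of a quadratic error has to be paid for, and only up to radius about $\sqrt{2\ell'}$.

\begin{lemma}\label{lem:rot}
Fix a linear map $A:\R^d\to\CI$, a homogeneous quadratic map $Q:\R^d\to\R^d$, and $\omega\ge0$. Assume that $|\langle z,Q(z)\rangle|\le\omega|z|^2$ whenever $z=A^*\mu$ with $\|\mu\|\le1$. For each $\eta\in(0,1/4)$ there are couplings of two standard Gaussian vectors $g,\tilde g$ of $\R^d$ such that, outside a negligible event, $\sqrt N|\tilde g-g|=O(\ell)$ and
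\[
\big\|AQ(g)-\sqrt N\,A(\tilde g-g)\big\|_\infty\le(\omega+\eta)\min\big(|g|^2,\,2\ell'+4\eta\ell\big)+o(\ell).
\]
\end{lemma}

\begin{proof}
Let $|z|=1$. If $\|\mu\|\le1$ and $\mu$ vanishes on $A(z^\perp)$, then $A^*\mu=tz$ for some real $t$. The hypothesis gives $|\mu(AQ(z))|=|t\langle z,Q(z)\rangle|\le\omega$. By the Hahn--Banach theorem, there is $w_z\perp z$ with $\|A(Q(z)-w_z)\|_\infty<\omega+\eta$. This inequality persists at unit vectors $z'$ near $z$ if $w_z$ is replaced by its projection on $z'^\perp$. Take a smooth partition of unity on the sphere, and extend by positive homogeneity of degree two. We get a field $w$, smooth on $\R^d\setminus\{0\}$, such that
\begin{equation}\label{eq:w}
\langle z,w(z)\rangle=0,\qquad\|A(Q(z)-w(z))\|_\infty\le(\omega+\eta)|z|^2 .
\end{equation}

Let $\varphi$ be the standard Gaussian density. Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define
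\[
\Omega(z)=\vartheta(2-|z|^2)\,\frac{w(z)z^T-zw(z)^T}{|z|^2},\qquad
u^0_i=-\varphi^{-1}\sum_j\partial_j(\varphi\,\Omega_{ij}).
\]
The matrix $\Omega$ is smooth and antisymmetric, so $\dv(\varphi u^0)=0$. For $|z|^2\ge2$ it is homogeneous of degree one and satisfies $\Omega(z)z=w(z)$. Hence $u^0=w+O(1)$ and $|\nabla u^0|=O(1+|z|)$ on $\R^d$. Now set
\[
\chi(z)=\vartheta\Big(\frac{|z|^2-2\ell'-3\eta\ell}{\eta\ell}\Big),\qquad
u=\chi\,u^0+(1-\chi)\,\vartheta\Big(\frac{|z|^2}\ell-3\Big)\,Q .
\]
The field $u$ is smooth and supported in $\{|z|^2\le4\ell\}$, with $|u|=O(\ell)$ and $|\nabla u|=O(\sqrt\ell)$. Let $\Psi_s$ be its flow, and put $\Psi=\Psi_{1/\sqrt N}$. Uniformly in $z$,
\begin{equation}\label{eq:Psi}
\sqrt N\,(\Psi(z)-z)=u(z)+O(\ell^{3/2}/\sqrt N)=u(z)+o(\ell).
\end{equation}

For a smooth bounded $F$, we have $\frac d{ds}\int(F\circ\Psi_s)\,\varphi=-\int(F\circ\Psi_s)\dv(\varphi u)$. The function $\dv(\varphi u)$ vanishes when $|z|^2<2\ell'+3\eta\ell$, and it is $O(\ell^{3/2})\varphi$ everywhere. The total variation distance between the laws of $\Psi(g)$ and $g$ is therefore at most
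\[
O(\ell^{3/2}N^{-1/2})\,\Pb(|g|^2\ge2\ell'+3\eta\ell)=O\big(\ell^{(d+3)/2}N^{-1/2}e^{-\ell'-3\eta\ell/2}\big)=o(e^{-\ell}).
\]
By maximal coupling, there is a standard Gaussian vector $\tilde g$ equal to $\Psi(g)$ outside a negligible event. On $\{|z|^2\le3\ell\}$ we have $Q-u=\chi(Q-w)+O(1)$, and $\chi$ vanishes for $|z|^2\ge2\ell'+4\eta\ell$. We conclude by \eqref{eq:w} and \eqref{eq:Psi}.
\end{proof}

\subsection{Distributions with finite support}

\begin{lemma}\label{lem:finite}
Fix $J$. For each $N$, let $(p_j)_{j\le J}$ be a positive probability vector, and let $m_1,\dots,m_J\in\CI$ be at mutual distances at most $R$. Assume that $p_j\to p_j^\circ$ and $m_j\to m_j^\circ$. Let $\xi^\circ$ be the centered version of a variable with law $\sum_jp_j^\circ\delta_{m_j^\circ}$. Let $(N_j)$ be multinomial with parameters $N,(p_j)$, and put $S=\sum_j(N_j-Np_j)m_j$.

For each $\eta>0$, the counts can be coupled with a centered Gaussian process $Z$ having the covariance of $S$ so that, outside a negligible event,
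\[
\|S-Z\|_\infty\le\tfrac12R\,\ell+\eta\ell,
\qquad\text{and}\qquad
\|S-Z\|_\infty\le\tfrac13\tau(\xi^\circ)\,\ell'+\eta\ell\quad\text{if all }p_j^\circ>0 .
\]
\end{lemma}

\begin{proof}
Order the indices so that $p_j^\circ=0$ exactly for $j\le J_0$, where $0\le J_0<J$. Put $\bar p_j=\sum_{i\ge j}p_i$ and $\bar N_j=\sum_{i\ge j}N_i$. The $\bar p_j$ are bounded away from zero. For $j<J$, define
\[
q_j=\frac{p_j}{\bar p_j},\qquad s_j^2=\bar p_jq_j(1-q_j),\qquad U_j=N_j-q_j\bar N_j,\qquad b_j=m_j-\frac1{\bar p_{j+1}}\sum_{i>j}p_im_i .
\]
Then $\|b_j\|_\infty\le R$, and telescoping gives
\begin{equation}\label{eq:tele}
S=\sum_{j<J}U_jb_j,\qquad\bar N_j=N\bar p_j-\bar p_j\sum_{i<j}\frac{U_i}{\bar p_{i+1}} .
\end{equation}
Given the earlier counts, $N_j$ is binomial with parameters $\bar N_j,q_j$. So the $U_j$ are martingale differences with variances $Ns_j^2$. We generate $N_1,\dots,N_{J-1}$ successively from independent standard normal variables $g_1,\dots,g_{J-1}$, as in Lemma~\ref{lem:bin}.

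\emph{The error of the quantile coupling.} Fix $\eta_1\in(0,1/4)$ and work on the event $\{|g|^2\le(2+\eta_1)\ell\}$. Lemma~\ref{lem:bin} gives $U_j=O(\sqrt{N\ell})$. Hence $\bar N_j=N\bar p_j(1+o(1))$, and then $U_j=\sqrt Ns_jg_j+o(\sqrt{N\ell})$. By \eqref{eq:tele},
\[
\sqrt{\bar N_j}-\sqrt{N\bar p_j}=-\frac{\sqrt{\bar p_j}}2\sum_{i<j}\frac{s_ig_i}{\bar p_{i+1}}+o(\sqrt\ell).
\]
For $j\le J_0$, both $q_j$ and $s_j$ tend to zero. For $J_0<j<J$, $q_j$ has a limit in $(0,1)$. Write $g'=(g_j)_{J_0<j<J}$. The two parts of Lemma~\ref{lem:bin} now give
\begin{equation}\label{eq:U}
\begin{aligned}
|U_j-\sqrt Ns_jg_j|&\le g_j^2/4+o(\ell)&&(j\le J_0),\\
U_j-\sqrt Ns_jg_j&=s_j^\circ Q_j(g')+o(\ell)&&(J_0<j<J),
\end{aligned}
\end{equation}
where the superscript $\circ$ denotes limits and
\[
Q_j(z)=\frac{1-2q_j^\circ}{6s_j^\circ}\,z_j^2-\frac{z_j}2\sum_{J_0<i<j}\frac{s_i^\circ z_i}{\bar p^\circ_{i+1}} .
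\]

\emph{The radial part of $Q$.} In this paragraph all quantities are the limiting ones, and indices lie strictly between $J_0$ and $J$. Define $Az=\sum_js_jz_jb_j$. By \eqref{eq:tele} for one observation with label $Y$,
\[
\xi^\circ=\sum_j\zeta_jb_j,\qquad\zeta_j=\mathbf 1_{Y=j}-q_j\mathbf 1_{Y\ge j}.
\]
The $\zeta_j$ are martingale differences, with $\E\zeta_j^2=s_j^2$, $\E\zeta_j^3=(1-2q_j)s_j^2$, and $\E\zeta_i\zeta_j^2=-q_is_j^2$ for $i<j$. Let $z=A^*\mu$, that is, $z_j=s_j\beta_j$ with $\beta_j=\mu(b_j)$. Then $|z|^2=\E[\mu(\xi^\circ)^2]$. Since $s_i^2=q_i\bar p_{i+1}$,
\[
6\langle z,Q(z)\rangle=\sum_j(1-2q_j)s_j^2\beta_j^3-3\sum_{i<j}q_is_j^2\beta_i\beta_j^2=\E[\mu(\xi^\circ)^3].
\]
So Lemma~\ref{lem:rot} applies with $\omega=\tau(\xi^\circ)/6\le R/6$.

\emph{The corrected coupling.} Couple $g'$ with $(\tilde g_j)_{J_0<j<J}$ by that lemma, with parameter $\eta_1$, independently of $(g_j)_{j\le J_0}$. There is nothing to do if $J_0=J-1$. Put $\tilde g_j=g_j$ for $j\le J_0$, and
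\[
Z=\sqrt N\sum_{j<J}s_j\tilde g_jb_j .
\]
This process is Gaussian and has the covariance of $S$. The numbers $U_j-\sqrt Ns_jg_j$ and $\sqrt N(\tilde g_j-g_j)$ are $O(\ell)$, so their coefficients in $S-Z$ can be replaced by their limits at a cost $o(\ell)$. By \eqref{eq:U}, outside a negligible event,
\[
\|S-Z\|_\infty\le\frac R4\sum_{j\le J_0}g_j^2+\Big(\frac{\tau(\xi^\circ)}6+\eta_1\Big)\min\big(|g'|^2,\,2\ell'+4\eta_1\ell\big)+o(\ell).
\]
As $|g|^2\le(2+\eta_1)\ell$, both claims follow by taking $\eta_1$ small.
\end{proof}

\subsection{The upper bounds}

Fix $\beta\in(1/2,\alpha)$ and $\eta>0$. By the Arzel\`a--Ascoli theorem, the closed convex hull of $f(\bbX)$ is compact in $\CI$. If $h=f(x)-f(x')$, then $h$ is $\beta$-H\"older with constant $(2k)^{\beta/\alpha}(2\|h\|_\infty)^{1-\beta/\alpha}$. So there is a finite measurable partition of $\bbX$, not depending on $P$, with the following property: for $x,x'$ in one cell, $f(x)-f(x')$ is bounded by $\eta$ and is $\beta$-H\"older with constant $\eta$.

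Discard the $P$-null cells. Let $p_j$ be the mass of the $j$th remaining cell, $j\le J$. Let $m_j$ be the conditional mean of $f(X_1)$ on this cell, and $N_j$ the number of observations in it. Then
\[
\sqrt N\,G_Nf=S+\sum_{j\le J}T_j,
\]
where $S$ is as in Lemma~\ref{lem:finite}, and $T_j$ is the sum of the $f(X_i)-m_j$ over the observations in cell $j$.

Take any coupling of $(N_j)$ with a centered Gaussian process $Z$ having the covariance of $S$. On cell $j$, the family $f-m_j$ satisfies \textbf{(H)} and \textbf{(B)} with exponent $\beta$ and $M=k=\eta$. Given the counts and $Z$, apply Proposition~\ref{prop:coarse} independently in each cell. It gives $T_j=\sqrt{N_j}\,W_j+E_j$, where $W_j$ is centered Gaussian with the covariance of $f(X_1)$ in that cell. Conditionally,
\[
\E\exp(c\|E_j\|_\infty/\eta)\le2,\qquad\E\exp(c\|W_j\|^2_\infty/\eta^2)\le2,
\]
with $c$ depending only on $\beta$. The conditional law of $(W_j)$ is a fixed product measure, so $Z,W_1,\dots,W_J$ are independent. By the law of total covariance,
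\[
\sqrt N\,\bbG:=Z+\sum_j\sqrt{Np_j}\,W_j
\]
defines a version of $\bbG$. By the Cauchy--Schwarz inequality,
\[
\sqrt N\|G_Nf-\bbG\|_\infty\le\|S-Z\|_\infty+\sum_j\|E_j\|_\infty+\Big(\mathcal H\sum_j\|W_j\|_\infty^2\Big)^{1/2},
\quad\mathcal H=\sum_j\big(\sqrt{N_j}-\sqrt{Np_j}\big)^2 .
\]
The squared Hellinger distance is at most the relative entropy. By the chain rule, in the notation of Lemmas~\ref{lem:bin} and~\ref{lem:finite},
\[
\mathcal H\le\sum_{j<J}\bar N_j\,h_{q_j}(N_j/\bar N_j).
\]
Given the earlier counts, each term exceeds $y$ with probability at most $2e^{-y}$, by Chernoff's bound. Thus $\E e^{\mathcal H/2}\le3^J$. Three applications of Markov's inequality show that, outside an event of probability at most $3^{J+1}e^{-2\ell}$,
\begin{equation}\label{eq:red}
\sqrt N\|G_Nf-\bbG\|_\infty\le\|S-Z\|_\infty+C_\beta\,\eta\,\ell .
\end{equation}
This event is negligible, and $C_\beta$ does not depend on the number of cells.

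\emph{Part 2.} Let $(P_N)$ be any sequence of laws. Every subsequence has a further subsequence along which the set of non-null cells is constant and all $p_j$, $m_j$ converge. Along it, Lemma~\ref{lem:finite} and \eqref{eq:red} give $\sqrt N\rho_N(P_N,\ell)\le(R/2+(1+C_\beta)\eta)\ell$ for large $N$. Since $\eta$ is arbitrary, the upper bound follows.

\emph{Part 1.} Fix $P$. Put $\xi=f(X_1)-Pf$, and let $\xi_\eta$ be its conditional expectation given the cell. Now $p_j$ and $m_j$ do not depend on $N$. So, for large $N$,
\[
\sqrt N\rho_N(P,\ell)\le\tfrac13\tau(\xi_\eta)\,\ell'+(1+C_\beta)\eta\ell .
\]
It remains to check that $\limsup_{\eta\to0}\tau(\xi_\eta)\le\tau(\xi)$. Take $\eta_i\to0$ and $\|\mu_i\|\le1$. Along a subsequence, $\mu_i$ converges weakly-$*$ to some $\mu$, hence uniformly on compact subsets of $\CI$. As $\|\xi_\eta-\xi\|_\infty\le\eta$, the variables $Y_i=\mu_i(\xi_{\eta_i})$ converge to $Y=\mu(\xi)$ in $L^\infty(P)$. If $\E Y^2>0$, then $|\E Y_i^3|/\E Y_i^2$ tends to $|\E Y^3|/\E Y^2\le\tau(\xi)$. Otherwise this ratio is at most $\|Y_i\|_{L^\infty}$, which tends to zero. This proves the upper bound.

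\subsection{The lower bounds}

\emph{Part 1.} We may assume that $\tau(P)>0$. We may also assume that $\ell'\to\infty$, since there is nothing to prove along a subsequence where $\ell'$ is bounded. Take $\|\mu\|\le1$ such that $\mu(\xi)$ has variance $\sigma^2>0$ and $a:=\E[\mu(\xi)^3]/(6\sigma^3)>0$. Put $z=\sqrt{2\ell'}$, $y=z^3/\sqrt N$ and $\bar\Phi=1-\Phi$.

Since $z\to\infty$ and $z=o(\sqrt N)$, Cram\'er's theorem \cite[Chapter VIII]{Pet} states that
\[
\Pb\big(\mu(G_Nf)>\sigma z\big)=\bar\Phi(z)\exp\big(ay+O(z^4/N)\big)\big(1+O(z/\sqrt N)\big)=\bar\Phi(z)e^{(a+o(1))y}.
\]
Fix $0<b<a$. The normal hazard rate is at most $z+1/z$ on $(-\infty,z]$, so
\[
\Pb\big(\mu(\bbG)>\sigma z-b\sigma z^2/\sqrt N\big)\le\bar\Phi(z)e^{(b+o(1))y}.
\]
Subtracting, every coupling satisfies
\[
\Pb\big(\sqrt N\|G_Nf-\bbG\|_\infty>b\sigma z^2\big)\ge(a-b+o(1))\,y\,\bar\Phi(z)=\frac{a-b+o(1)}{\sqrt{2\pi}}\,z^2e^{-\ell}.
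\]
This exceeds $e^{-\ell}$ for large $N$, so $\sqrt N\rho_N(P,\ell)\ge2b\sigma\ell'$. Let $b$ increase to $a$. The supremum of $2a\sigma$ over $\mu$ is $\tau(P)/3$, as required.

\emph{Part 2.} Assume $R>0$ and fix $\eta\in(0,1)$. Choose $t,x_0,x_1$ with $r=f_t(x_1)-f_t(x_0)\ge(1-\eta)R$. Put $y=(1-\eta)\ell$. Let $P$ give mass $p=y/(2N)$ to $x_1$ and the rest to $x_0$. Then $\sqrt NG_Nf_t\ge-ry/2$ always, while $\sqrt N\bbG_t$ has variance $r^2y(1-p)/2$. Thus
\[
\Pb\big(\sqrt N\bbG_t<-ry\sqrt{1-p}\big)=\bar\Phi(\sqrt{2y})>e^{-\ell}
\]
for large $N$. It follows that $\sqrt N\rho_N(P,\ell)\ge ry(\sqrt{1-p}-\frac12)$. Since $p\to0$ and $\eta$ is arbitrary, Theorem~\ref{thm:main} is proved. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

In both examples $f(X_1)$ is symmetric, so $\tau(P)=0$.

\emph{Part 1.} We use a lattice obstruction, as in \cite{Zhai,FSWW}. Let
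\[
f_t(X_1)=\sum_{j\ge0}\eps_j2^{-j\alpha}\cos(2\pi K_jt),
\]
where $K_j$ is uniform on $\{2^j,\dots,2^{j+1}-1\}$ and all variables are independent. The paths are uniformly bounded. They are uniformly $\alpha$-H\"older, as one sees by splitting the series at $2^j\approx1/|t-s|$.

For $2^j\le i<2^{j+1}$, the coefficient of $\cos(2\pi it)$ in $\sqrt NG_Nf$ lies in $2^{-j\alpha}\mathbb Z$. In $\sqrt N\bbG$ it equals $2^{-j\alpha}Y_i$, where the $Y_i\sim\Nor(0,N2^{-j})$ are independent. By Bessel's inequality, every coupling satisfies
\[
N\|G_Nf-\bbG\|_\infty^2\ge\frac12\sum_{j:\,2^j\le N}2^{-2j\alpha}\sum_{2^j\le i<2^{j+1}}\operatorname{dist}(Y_i,\mathbb Z)^2 .
\]
The $Y_i$ in this sum have variance at least one. So the right side has mean at least $c\sum_{2^j\le N}2^{j(1-2\alpha)}$, which tends to infinity. Its variance is at most its mean. By Chebyshev's inequality, it exceeds half its mean with probability tending to one.

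\emph{Part 2.} Let $\Lambda_j$, $j\ge1$, be tents of slope one and height $h_j=4^{-j}$, with disjoint supports. Choose $N_j\uparrow\infty$ such that $\eta_{N_j}\le h_j/j$ and $p_j:=\lambda\log N_j/(200N_j)\le2^{-j}$. Let $f(X_1)$ equal $\pm\Lambda_j$ with probability $p_j/2$ each, and $0$ otherwise.

Take $N=N_j$, $\ell=\lambda\log N$ and $m=\lfloor\ell/5\rfloor$, and let $t$ be the peak of $\Lambda_j$. For large $j$,
\[
\Pb\big(\sqrt NG_Nf_t\ge mh_j\big)\ge\binom Nm\Big(\frac{p_j}2\Big)^m(1-p_j)^N\ge80^{-\ell/5}e^{-\ell/100}>2e^{-\ell}.
\]
On the other hand, $\sqrt N\bbG_t$ has variance $h_j^2\ell/200$, so it exceeds $h_j\ell/10$ with probability at most $e^{-\ell}$. Therefore
\[
\sqrt N\rho_N(P,\ell)\ge h_j(m-\ell/10)\ge j\,\eta_N\ell/11
\]
for large $j$. \qed

\section{Proof of Corollary~\ref{cor:heat}}\label{app:heat}

By \cite[Appendix B]{Las}, both families are uniformly bounded and Lipschitz, and all Laplacian eigenvalues lie in $[0,nw_{\max}]$. The same appendix shows that
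\[
D_t(G,G')^2=\sum_{i,j=2}^n\big(e^{-t\lambda_i}-e^{-t\lambda_j'}\big)^2\langle\phi_i,\phi_j'\rangle^2,
\]
where $(\lambda_i,\phi_i)_{i\ge2}$ and $(\lambda'_j,\phi'_j)_{j\ge2}$ are orthonormal eigensystems of $L$ and $L'$ on the orthogonal complement of the constant vectors. The squared scalar products add up to $n-1$. Hence $0\le D_t\le\sqrt{n-1}\,(1-e^{-nw_{\max}T})$. The lower value is attained when $G=G'$. The upper value is attained at $t=T$ by the empty graph and the complete graph with weights $w_{\max}$. This identifies $R$ for the HKD family.

For the HPD family, all diagrams lie in $[0,1]^2$. Matching every point with the diagonal shows that $0\le H_t\le1/2$. Hence $\tau(P)\le R\le1/2$, and Theorem~\ref{thm:main} gives the result. \qed

\begin{thebibliography}{99}\small

\bibitem{BM} P. Berthet and D. M. Mason. Revisiting two strong approximation results of Dudley and Philipp. In \emph{High Dimensional Probability}, IMS Lecture Notes Monogr. Ser. 51, 2006.

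\bibitem{Bon20} T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \emph{Probab. Theory Related Fields} 178 (2020).

\bibitem{Bon24} T. Bonis. Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248.

\bibitem{CMU} M. D. Cattaneo, R. P. Masini and W. G. Underwood. Higher-order Yurinskii coupling. arXiv:2611.41795.

\bibitem{CY} M. D. Cattaneo and R. R. Yu. Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

\bibitem{Dav} A. M. Davie. Polynomial perturbations of normal distributions. Preprint, University of Edinburgh.

\bibitem{EMZ} R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.} 48 (2020).

\bibitem{FSWW} X. Fang, Z.-Y. Su, J. Wang and X. Wang. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354.

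\bibitem{Kol} V. I. Koltchinskii. Koml\'os--Major--Tusn\'ady approximation for the general empirical process and Haar expansions of classes of functions. \emph{J. Theoret. Probab.} 7 (1994).

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975).

\bibitem{Las} E. Lasalle. Heat diffusion distance processes: a statistically founded method to analyze graph data sets. arXiv:2109.13213.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. \emph{Geom. Funct. Anal.} 25 (2015).

\bibitem{MCF} Y.-A. Ma, T. Chen and E. B. Fox. A complete recipe for stochastic gradient MCMC. \emph{Adv. Neural Inf. Process. Syst.} 28 (2015).

\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182 (2015).

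\bibitem{OV} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.} 173 (2000).

\bibitem{Pet} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{Pin} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).

\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{Rio94} E. Rio. Local invariance principles and their application to density estimation. \emph{Probab. Theory Related Fields} 98 (1994).

\bibitem{Rio11} E. Rio. Asymptotic constants for minimal distance in the central limit theorem. \emph{Electron. Commun. Probab.} 16 (2011).

\bibitem{Ruan} Y. Ruan. Simultaneous coordinate-wise Wasserstein central limit theorem in high dimensions. arXiv:2611.33258.

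\bibitem{Zhai} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170 (2018).

\bibitem{ZS} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.} 57 (2013).

\end{thebibliography}

\end{document}
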